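# On the Optimal Order of Finite Step Algorithms for the Elementary Chirp Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite step algorithms for the frequency rate of an elementary chirp refine an initial estimator by computing a few weighted sums of the data at each step. The algorithm of Mittal, Kundu and Mitra uses three steps with two sums each, and starts from an error $O_p(N^{-2})$. We determine how far such algorithms can be improved when the weights may be adaptive and randomized and the update rule is arbitrary. For one component, any fixed number of steps and any fixed number $k\ge2$ of sums per step, we find the critical initial accuracy for reaching the rate $N^{-5/2}$. With three steps and two sums it is $N^{-8/11}$. It becomes $N^{-6/5}$ if a known initial fraction of the record consists of gross outliers. Without outliers, the optimal order of convergence is $\rho=(3+\sqrt{17})/4$ for two sums and $2$ for every larger fixed number. If there is also no initial estimator, $(1+o(1))\log\log N/\log\rho$ steps with two sums are necessary and sufficient. The lower bounds hold for Gaussian errors, and the algorithms work under the usual i.i.d. error assumption.

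**Keywords:** Elementary chirp, frequency rate, finite step algorithm, lower bound, order of convergence, outliers.

## 1. Introduction

The elementary chirp model with $p$ components is

$$y(t)=\sum_{l=1}^pA_l^0e^{i\beta_l^0t^2}+\epsilon(t),\qquad t=1,\dots,N. \tag{1}$$

The amplitudes $A_l^0\neq0$ and the frequency rates $\beta_l^0\in(0,2\pi)$ are unknown, and $p$ is known. Differences of rates are taken modulo $2\pi$. We call (1) the one component (OCEC) model if $p=1$, and the multiple component (MCEC) model in general.

The least squares estimator (LSE) [8] and the weighted least squares estimator (WLSE) [10] of a frequency rate converge at the rate $N^{-5/2}$, but require a difficult optimization. Finite step algorithms avoid it. Bai, Rao, Chow and Kundu [1] gave such an algorithm for sinusoids, and Mittal, Grover, Kundu and Mitra [9] gave one for (1). Mittal, Kundu and Mitra [11] added weights as protection against outliers. Their algorithm starts from an error $O_p(N^{-2})$ and takes three steps, each of which evaluates two weighted sums of the data. We know of no lower bound for such algorithms in the model (1).

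The closest results concern adaptive sparse recovery. Indyk, Price and Woodruff [6] locate one large coordinate of an $n$-vector with $O(\log\log n)$ linear measurements. Price and Woodruff [13] prove that this order is optimal, by showing that a round of $k$ measurements multiplies the available information by $O(k)$. We use their principle that present knowledge limits the signal-to-noise ratio of the next measurement. Their bounds contain unspecified constants and do not identify critical exponents. For chirps we obtain the exact factors, and find that without outliers the factor stops growing at $k=3$. The analogous question for noiseless root finding was studied by Brent, Winograd and Wolfe [2].

Our main contribution is a pair of matching bounds for the OCEC model, for every fixed number of steps and every fixed $k\ge2$ (Theorems 1 and 2). We also find the asymptotic number of steps when $k=2$ and there are neither outliers nor an initial estimator (Theorem 3). A sharp threshold for the MCEC model holds for almost all rates (Theorem 4). The lower bounds assume Gaussian errors and concern algorithms that see the data only through weighted sums. They are not bounds on running time.

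Section 2 treats the OCEC model, Section 3 treats the MCEC model, and Section 4 concludes. The proofs are in the appendices.

## 2. OCEC Model

Let $p=1$ and write $A^0,\beta^0$ for the parameters.

**Assumption 1.** The errors are i.i.d. Their real and imaginary parts are independent, with mean $0$, variance $\sigma^2/2>0$ and finite fourth moments.

**Assumption 2.** For known $0\le s_1\le s_2\le1$, the observations with $s_1N<t\le s_2N$ are replaced by arbitrary values. There are two cases.

- *Case I:* $s_1>0$. This includes data without outliers, where $s_1=s_2$.
- *Case II:* $0=s_1<s_2<1$, so that the record begins with the outliers.

**Assumption 3.** The function $w\ge0$ has bounded variation on $[0,1]$, vanishes on $(s_1,s_2]$ and has positive integral.

Put $c_j=\int_0^1s^{j-1}w(s)\,ds$ and

$$\Sigma_w(A)=\frac{\sigma^2\int_0^1w(s)^2(c_1s^2-c_3)^2\,ds}{2|A|^2(c_1c_5-c_3^2)^2}.$$

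This is the formula for the asymptotic variance of the WLSE [10]. For $w=1$ it equals $45\sigma^2/(8|A|^2)$.

**Definition.** A *$(k,R)$-algorithm* receives an initial estimator $\tilde\beta$ and may use independent random numbers. In each of $R$ steps it chooses $k$ vectors $v\in\mathbb C^N$ and receives the $k$ sums $\sum_tv(t)y(t)$. Its choices and its output $\breve\beta$ are arbitrary measurable functions of everything received so far. It *improves $a$ to $b$* if

$$\tilde\beta-\beta^0=O_p(N^{-a})\quad\Longrightarrow\quad\breve\beta-\beta^0=O_p(N^{-b})$$

for all parameters, all outlier values and all sequences of random variables $\tilde\beta$.

The algorithm of [11] is a $(2,3)$-algorithm started at $a=2$.

Let $\lambda(x)=x/2$ in Case I and $\lambda(x)=x-1$ in Case II. Given $a$ with $\lambda(a)>0$, put $a_0=a$. In Case I with $k\ge3$, put $a_m=2^ma$. In Case I with $k=2$, and in Case II, put

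$$a_1=a_0+(k-1)\lambda(a_0),\qquad a_m=a_{m-1}+(k-1)\lambda(a_{m-1})+\lambda(a_{m-2})\quad(m\ge2). \tag{2}$$

### 2.1. Lower Bounds

**Theorem 1.** *Fix $k\ge2$, $R\ge1$ and $a$ with $\lambda(a)>0$. Let Assumptions 1 and 2 hold with Gaussian errors.*

*(a) No $(k,R)$-algorithm improves $a$ to any $b>a_R$.*

*(b) If $a_{R-1}<2$, no $(k,R)$-algorithm improves $a$ to $5/2$.*

*Both statements remain true if success is required only for almost all $(A^0,\beta^0)$.*

The proof is in Appendix A.

The recursion (2) can be read as follows. If the rate is known to within $N^{-x}$, the best signal-to-noise ratio of a sum is about $N^{\lambda(x)}$. Each sum then adds at most $\lambda(x)$ to the exponent. The contribution of one sum is spent on the unknown amplitude, except for the part of the amplitude that the previous step has already determined. In Case I there is a second obstruction: no fixed number of sums can more than double the exponent.

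### 2.2. An Optimal Algorithm

The algorithm consists of refining steps and one final step. Let $T=0$ in Case I and $T=\lceil s_2N\rceil$ in Case II, and put $B^0=A^0e^{i\beta^0T^2}$. Fix $\kappa\in(0,1]$ such that, for large $N$, every $t>T$ with $t^2-T^2\le2\kappa N^2$ indexes an uncontaminated observation.

**Refining step.** The input is a pair $(\tilde\beta,\tilde B)$. The design depends on numbers $a,b,\mu$ which satisfy, with $\lambda=\lambda(a)$,

$$a<b\le2,\qquad0\le\mu<\lambda,\qquad b-a<(k-1)\lambda+\mu. \tag{3}$$

In Case I we also require that $k=2$, or that $k=3$ and $\mu=0$. Choose $q\in(1,2k-2)$ such that $\gamma=\mu+q\lambda/2-(b-a)>0$. Put

$$\delta=N^{-a},\qquad\nu=N^{-\lambda/2},\qquad\eta=N^{-\mu/2}.$$

Let $H$ be the largest power of $2$ not exceeding $\kappa N^{b-a}$. For $f\in\{0,1,2,4,\dots,H\}$ define

$$J_f=\{t>T:\ f<\delta(t^2-T^2)\le f+\tfrac1{10}\},\qquad\phi_f(x)=\frac1{|J_f|}\sum_{t\in J_f}e^{ix\delta(t^2-T^2)}.$$

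Define

$$\omega_0(h)=\min\{h^{1/(q+2)},(h/\eta^2)^{1/q}\},\qquad g_0=1,\qquad g_f=\omega_0(1/f)\quad(f\ge1).$$

Finally, let $\omega(h)=\min\{\omega_0(h),g_HHh\}$, $h_0=\omega^{-1}(\nu)$ and $\Psi(B,x)=(g_fB\phi_f(x))_f$.

1. Draw a new matrix $\Gamma$ with $k$ rows and independent $\mathcal{CN}(0,1)$ entries. Obtain the $k$ sums $Y=\Gamma z$, where
$$z_f=\frac{g_f}{|J_f|}\sum_{t\in J_f}y(t)e^{-i\tilde\beta(t^2-T^2)}.$$
2. Let $(\breve B,\breve x)$ minimize $\|Y-\Gamma\Psi(B,x)\|$ over $|B-\tilde B|\le\eta\log N$ and $x\in h_0\mathbb Z\cap[-1,1]$.
3. Return $\breve\beta=\tilde\beta+\delta\breve x$ and $\breve B$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $\mu'<\lambda$. There is $\theta>0$ such that the following holds for all large $N$, uniformly over inputs independent of $\Gamma$. Outside an event of probability at most $N^{-\theta}$, the bounds*

$$|\tilde\beta-\beta^0|\le N^{-a},\qquad|\tilde B-B^0|\le N^{-\mu/2}\log N$$

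*imply $|\breve\beta-\beta^0|\le N^{-b-\theta}$ and $|\breve B-B^0|\le N^{-\mu'/2}$.*

**Final step.** Write $s=t/N$. For $j=0,1$ let

$$Q_j=\frac1N\sum_tw(s)s^{2j}y(t)e^{-i\tilde\beta t^2},\qquad M_j(u)=\frac1N\sum_tw(s)s^{2j}e^{ius^2},$$

and let $\psi=\operatorname{Im}(M_1/M_0)$. Solve $\psi(\hat u)=\operatorname{Im}(Q_1/Q_0)$ in a small fixed neighbourhood of $0$, taking $\hat u=0$ if there is no solution. Return $\breve\beta=\tilde\beta+\hat u/N^2$.

**Theorem 2.** *Fix $k\ge2$, $R\ge1$ and $a$ with $\lambda(a)>0$. Let Assumptions 1–3 hold.*

*(a) If $b<a_R$ and $b\le2$, some $(k,R)$-algorithm improves $a$ to $b$.*

*(b) If $a_{R-1}>2$, some $(k,R)$-algorithm turns every initial estimator with error $O_p(N^{-a})$ into an estimator satisfying*

$$N^{5/2}(\breve\beta-\beta^0)\xrightarrow{d}\mathcal N(0,\Sigma_w(A^0)). \tag{4}$$

The proofs of Lemma 1 and Theorem 2 are in Appendix A.

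By Theorems 1 and 2, the critical initial exponent $a^*$ is the solution of $a_{R-1}=2$. The rate $N^{-5/2}$ is attainable for $a>a^*$ and unattainable for $a<a^*$. Table 1 lists some values.

| | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| Case I, $k=2$ | $2$ | $4/3$ | $8/11$ | $16/39$ |
| Case I, $k\ge3$ | $2$ | $1$ | $1/2$ | $1/4$ |
| Case II, $k=2$ | $2$ | $3/2$ | $6/5$ | $13/12$ |
| Case II, $k=3$ | $2$ | $4/3$ | $11/10$ | $34/33$ |

*Table 1: The critical exponent $a^*$.*

We call $\lim a_{m+1}/a_m$ the optimal order of convergence. It describes the growth of the attainable exponent until that exponent reaches $2$. In Case I it equals $2$ for $k\ge3$. For $k=2$ it is the positive root $\rho=(3+\sqrt{17})/4\approx1.781$ of $2\rho^2=3\rho+1$.

**Remark.** Our final step is different from update (7) of [11]. Since $\psi'(0)\to(c_1c_5-c_3^2)/c_1^2$, that update multiplies an error of order $o(N^{-2})$ in noiseless data by

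$$\frac{c_3(3c_3-c_1)}{c_1(3c_5-c_3)}+o(1).$$

Thus Theorem 1 of [11] needs the additional condition $3c_3=c_1$. This holds for $w=1$, but for the weight $s^2-s+0.26$ used there the factor is about $0.137$. We do not use that theorem.

### 2.3. Starting without an Initial Estimator

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold, that $k=2$, and that there are no outliers and no initial estimator. Fix $\varepsilon\in(0,1)$.*

*(a) The limit (4) is attainable in at most $(1+\varepsilon)\log\log N/\log\rho$ steps.*

*(b) For Gaussian errors and any $b>0$, no algorithm with at most $(1-\varepsilon)\log\log N/\log\rho$ steps has error $O_p(N^{-b})$ for almost all $(A^0,\beta^0)$.*

The proof is in Appendix A.

Part (b) uses the fourth moment inequality for the squares in Demeter's recent preprint [3]. The weaker logarithmic bound in the preprint [4] would also suffice. Our other results depend on neither.

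## 3. MCEC Model

An algorithm now receives one initial estimator for each component.

**Theorem 4.** *Fix $p$, $R$ and $a>0$, and let Assumptions 1–3 hold in Case I.*

*(a) If $a>2^{2-R}$, there is a $(3p,R)$-algorithm with the following property. For almost all $(\beta_1^0,\dots,\beta_p^0)$, all nonzero amplitudes and all initial estimators with errors $O_p(N^{-a})$,*

$$N^{5/2}(\breve\beta_l-\beta_l^0)\xrightarrow{d}\mathcal N(0,\Sigma_w(A_l^0)),\qquad l=1,\dots,p.$$

*(b) Let $a<2^{2-R}$, let the errors be Gaussian, and fix any $k$. No $(k,R)$-algorithm attains the rate $N^{-5/2}$ for almost all parameters from all such initial estimators.*

The proof is in Appendix B.

Thus three steps with $3p$ sums each succeed from any initial exponent above $1/2$, and no fixed number of sums lowers this threshold.

## 4. Conclusion

We have found the critical initial accuracy for finite step algorithms based on a fixed number $k\ge2$ of weighted sums per step. With the three steps and two sums of [11], the required exponent for one component can be lowered from $2$ to any number above $8/11$, and to none below it. A known block of gross outliers leaves this threshold unchanged unless the block starts the record, when the threshold is $6/5$. The boundary case $a=a^*$ is left open. All results are asymptotic, and we make no claim about performance at moderate sample sizes.

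## Appendix A. OCEC Model

Put $L=\log N$. The positive constants $C,c$ do not depend on $N$.

### Preparations for the lower bounds

By scaling, take $\sigma=1$. Set all outliers to zero. Draw the parameters $A\sim\mathcal{CN}(0,1)$ and $\beta\sim\mathsf m$ independently, where $\mathsf m$ is the uniform probability measure on the circle.

Divide the circle into $n$ equal arcs starting at $0$. Let $I_n(\alpha)$ be the arc containing $\alpha$, and put $I_n=I_n(\beta)$. Let $n_0=\lceil N^a\rceil$, and let $\tilde\beta$ be the midpoint of $I_{n_0}$. (Without outliers and for $a<5/2$, rounding the LSE gives this same value with probability tending to one.)

We may assume that the $kR$ weight vectors vanish on the outliers and are orthonormal. Indeed, apply Gram–Schmidt orthogonalization as they are chosen, adding vectors when there is a linear dependence. The original sums can be recovered from the new ones.

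Let $X_0$ consist of $\tilde\beta$ and the algorithm's random numbers. Let $X_m=(X_0,Y_1,\dots,Y_m)$, where step $m$ returns

$$Y_m=AG_m(\beta)+Z_m\in\mathbb C^k.$$

Given $(X_{m-1},A,\beta)$, the vector $Z_m$ is standard complex Gaussian. The function $G_m$ is determined by $X_{m-1}$. Each of its coordinates is a *unit polynomial*, meaning a function

$$F(\alpha)=\sum_{t=1}^Nv(t)e^{i\alpha t^2},\qquad\sum_t|v(t)|^2\le1,$$

with $v=0$ on the outliers. Put $S_m=1+\|G_m(\beta)\|^2$. Bessel's inequality gives $S_m\le N+1$.

We use two classical inequalities. Let $\Lambda_N$ be the supremum of $\int|F|^4d\mathsf m$ over unit polynomials. Apply Parseval's identity to $F^2$, the Cauchy–Schwarz inequality to its coefficients, and the divisor bound for the number of representations as a sum of two squares. This gives

$$\Lambda_N=O(N^\varepsilon)\quad\text{for every }\varepsilon>0. \tag{A.1}$$

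Montgomery and Vaughan [12] proved that the integral of $|\sum_jv_je^{i\xi_j\alpha}|^2$ over an interval of length $\ell$ is at most $\sum_j(\ell+3\pi/\delta_j)|v_j|^2$, where $\delta_j=\min_{j'\ne j}|\xi_j-\xi_{j'}|$. The distance from $t^2$ to any other square is at least $t$. Hence, for arbitrary $v$ and any arc $I$ of length $2\pi/n$,

$$\operatorname*{avg}_{\alpha\in I}\Big|\sum_tv(t)e^{i\alpha t^2}\Big|^2\le\sum_t\Big(1+\frac{3n}{2t}\Big)|v(t)|^2. \tag{A.2}$$

For a random element $V$, let $D(V)$ be the conditional density of $\beta$ given $V$, taken with respect to $\mathsf m$ and evaluated at $\beta$. Put $D_m=D(X_m)$, so that $D_0=n_0$. Conditioning on $V$ shows that, for $W\ge0$ and a constant $M$,

$$\int W(V,\alpha)\,d\mathsf m(\alpha)\le M\quad\Longrightarrow\quad E\,\frac{W(V,\beta)}{D(V)}\le M. \tag{A.3}$$

**Lemma 2.** *If $D_R=O_p(N^x)$ and $b>x \geq 0$, the error of the algorithm cannot be $O_p(N^{-b})$ for almost all parameters.*

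*Proof.* Take $x<x'<b$. By (A.3), the indicator of $|\breve\beta-\beta|\le N^{-x'}$ is $O_p(N^{-x'}D_R)=o_p(1)$. The probability of this event therefore tends to $0$. If the error were $O_p(N^{-b})$ for almost all parameters, it would tend to $1$ by dominated convergence. ∎

**Lemma 3.** *Let $W(\alpha)$ be an average of functions $|F(\alpha)|^2$ over a family of unit polynomials determined by $X_m$. With probability at least $1-1/L$,*

$$W(\beta)\le(L\Lambda_ND_m)^{1/2}\ \text{ in Case I},\qquad W(\beta)\le CLD_m/N\ \text{ in Case II}.$$

*Proof.* In Case I, Jensen's inequality gives $\int W^2d\mathsf m\le\Lambda_N$. In Case II we have $n_0\ge N$, and $v(t)=0$ for $t\le s_2N$. Thus (A.2) gives $\int_{I_{n_0}}W\,d\mathsf m\le C/N$. Apply (A.3) and Markov's inequality to $W^2$ and to $W1_{I_{n_0}}$, respectively. ∎

**Lemma 4.** *Suppose that $R\le\sqrt L$. There is $C=C(k)$ such that, with probability tending to one,*

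$$D_m\le n_0L^{Cm}S_m^{k-1}\prod_{j=1}^{m-1}S_j^k\qquad(1\le m\le R).$$

*Proof.* Write $p$ for conditional densities. Bayes' formula gives

$$D_m=n_0\,\frac{p(Y_1,\dots,Y_m\mid X_0,\beta)}{\prod_{j\le m}p(Y_j\mid X_{j-1})}.$$

The numerator of the fraction equals

$$\pi^{-km-1}\int_{\mathbb C}\exp\Big(-|z|^2-\sum_{j\le m}\|Y_j-zG_j(\beta)\|^2\Big)\,d^2z.$$

Completing the square bounds this by $(1+\sum_{j\le m}\|G_j(\beta)\|^2)^{-1}\le1/S_m$.

For the denominator, let $g$ be the probability density on $\{y\in\mathbb C^k:\|y\|\le N\}$ proportional to $(1+\|y\|^2)^{-k}$. Its normalizing integral is $O(L)$. We have $E[g(Y_j)/p(Y_j\mid X_{j-1})]\le1$. Hence, outside an event of probability $O(R/L)$,

$$p(Y_j\mid X_{j-1})\ge g(Y_j)/L,\qquad\|Z_j\|^2\le L,\qquad|A|^2\le L$$

for all $j\le R$. Then $1+\|Y_j\|^2\le3LS_j\le N^2$ for large $N$, and so $p(Y_j\mid X_{j-1})\ge L^{-C}S_j^{-k}$. ∎

For a multiple $n$ of $n_0$, define

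$$\Delta_m(n;\alpha)=\sum_{j\le m}\ \operatorname*{avg}_{\alpha'\in I_n(\alpha)}\|G_j(\alpha')-G_j(\alpha)\|^2.$$

As a function of $\alpha$, it is determined by $X_{m-1}$.

**Lemma 5.** *Fix $m$. If $\Delta_m(n;\beta)=O_p(1)$, then $D(X_m,A,I_n)=O_p(n)$ and $D_m=O_p(n)$.*

*Proof.* Given $(X_m,A,I_n)$, the density of $\beta$ on $I_n$ is proportional to

$$\ell(\alpha)=\exp\Big(-\sum_{j\le m}\|Y_j-AG_j(\alpha)\|^2\Big)\le1.$$

Jensen's inequality gives

$$\operatorname*{avg}_{I_n}\ell\ge\exp\Big(-2\sum_{j\le m}\|Z_j\|^2-2|A|^2\Delta_m(n;\beta)\Big).$$

This proves the first claim. For the second, apply (A.3) with $V=(X_m,A,I_n)$, taking for $W$ the conditional density given $X_m$ alone. ∎

**Lemma 6.** *For fixed $k$ and $m$, $D_m=O_p(n_0^{2^m})$.*

*Proof.* We first show that, for a unit polynomial $F$ and an arc $I$ of the partition into $n$ arcs,

$$\operatorname*{avg}_{\alpha\in I}\ \operatorname*{avg}_{\alpha'\in I_{n^2}(\alpha)}|F(\alpha')-F(\alpha)|^2\le C. \tag{A.4}$$

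Write $F=F_1+F_2$, where $F_1$ contains the terms with $t\le n$. For $F_2$, the left side is at most $2\operatorname{avg}_I|F_2|^2\le5$, by (A.2). For $F_1$, the Cauchy–Schwarz inequality and (A.2) bound it by

$$\Big(\frac{2\pi}{n^2}\Big)^2\operatorname*{avg}_I|F_1'|^2\le\frac{4\pi^2}{n^4}\sum_{t\le n}\Big(t^4+\frac32nt^3\Big)|v(t)|^2\le10\pi^2.$$

This proves (A.4).

Put $n_m=n_0^{2^m}$. We have $D(X_0,A,I_{n_0})=n_0$. Suppose that $D(X_{m-1},A,I_{n_{m-1}})=O_p(n_{m-1})$. By (A.4),

$$\int_{I_{n_{m-1}}}\Delta_m(n_m;\alpha)\,d\mathsf m(\alpha)\le Ckm/n_{m-1}.$$

Thus (A.3) gives $\Delta_m(n_m;\beta)=O_p(1)$. Lemma 5 completes the induction and gives the bound on $D_m$. ∎

### Proof of Theorem 1

Write $U\prec N^x$ if $U=O_p(N^{x+\varepsilon})$ for every $\varepsilon>0$. We claim that

$$D_m\prec N^{a_m}\qquad(0\le m\le R). \tag{A.5}$$

In Case I with $k\ge3$, this follows from Lemma 6. In the other cases we use induction on $m$. By the induction hypothesis, Lemma 3 and (A.1), $S_j\prec N^{\lambda(a_{j-1})}$ for $j\le m$. Lemma 4 then gives $D_m\prec N^x$ with

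$$x=a+(k-1)\lambda(a_{m-1})+k\sum_{j=0}^{m-2}\lambda(a_j).$$

Summing (2) shows that $x=a_m$. Part (a) follows from (A.5) and Lemma 2.

For (b), note that $\lambda(a_{R-1})<1$. Choose $x$ with $2+\lambda(a_{R-1})/2<x<5/2$. Let $n\asymp N^x$ be a multiple of $n_0$, and put $h=2\pi/n$. For $|u|\le h$ and $j\le R$, each coordinate of

$$\frac{G_j(\alpha+u)-G_j(\alpha)}{hN^2}$$

is a unit polynomial in $\alpha$ determined by $X_{R-1}$. Lemma 3 and (A.5) give

$$\Delta_R(n;\beta)\le\frac1h\int_{-h}^h\sum_{j\le R}\|G_j(\beta+u)-G_j(\beta)\|^2\,du\prec N^{4-2x+\lambda(a_{R-1})}.$$

The exponent is negative. Hence $D_R=O_p(N^x)$ by Lemma 5, and Lemma 2 applies with $b=5/2$. ∎

### Proof of Lemma 1

Work on the event that the input bounds hold. Put $x^0=(\beta^0-\tilde\beta)/\delta\in[-1,1]$ and $\Psi^0=\Psi(B^0,x^0)$. Then $z=\Psi^0+e$, where $e$ is the contribution of the errors.

*The function $\omega$.* It is increasing and concave, with $\omega(0)=0$, $\omega(1)=1$ and $\omega(1/f)=g_f$ for $1\le f\le H$. In particular, $h\le2\omega(h)$ on $[0,2]$. The inverse functions are

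$$\omega_0^{-1}(\tau)=\tau^q\max(\tau,\eta)^2,\qquad\omega^{-1}(\tau)=\max\{\omega_0^{-1}(\tau),\ \tau/(g_HH)\}.$$

Since $q>1$ and $\nu\le\eta$, for $\tau\ge\nu$ we have

$$\frac{\omega^{-1}(\tau)}{\omega^{-1}(\nu)}\le\Big(\frac\tau\nu\Big)^q\max\Big(1,\frac\tau\eta\Big)^2\le\Big(\frac\tau\nu\Big)^{q+2}. \tag{A.6}$$

The same bounds hold for $\omega_0$. Now $\omega_0^{-1}(\nu)=N^{-(b-a)-\gamma}$, while $\omega_0^{-1}(g_H)=1/H\ge N^{-(b-a)}$. Therefore $(g_H/\nu)^{q+2}\ge N^\gamma$, and

$$h_0\le CN^{-(b-a)-\gamma/(q+2)}. \tag{A.7}$$

*Noise.* In Case II, $|J_f|\asymp N^{a-1}=\nu^{-2}$ and $g_f\le1$. In Case I, our restrictions imply $b<2a$, so that $|J_f|\asymp\nu^{-2}(1+f)^{-1/2}$ and these sizes tend to infinity uniformly in $f$. Moreover $g_f\le f^{-1/4}$ for $f\ge1$ in Case I, because either $q+2<4$, or $\eta=1$ and $q<4$. In both cases,

$$g_f|J_f|^{-1/2}\le C\nu. \tag{A.8}$$

For independent random signs, the Salem–Zygmund inequality [7, Chapter 6] gives

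$$E\sup_\alpha\Big|\sum_{j=1}^n\pm v_je^{ij\alpha}\Big|\le C\Big(\log(2n)\sum_j|v_j|^2\Big)^{1/2}.$$

By symmetrization, $E\sup_\alpha|\sum_{t\in J_f}\epsilon(t)e^{-i\alpha t^2}|\le C(L|J_f|)^{1/2}$. There are $O(L)$ blocks, so

$$E\sup_{\tilde\beta}\|e\|\le C\nu L^{3/2}. \tag{A.9}$$

*Continuity.* Let $x\in[-1,1]$ and $h=|x-x^0|$. For $f\ge1$, monotonicity and concavity of $\omega$ give

$$g_f|\phi_f(x)-\phi_f(x^0)|\le2g_f\min(1,fh)\le2\omega(h).$$

For $f=0$ the left side is at most $h/10$. Hence

$$\|\Psi(B^0,x)-\Psi^0\|\le CL\,\omega(h),\qquad\|\Psi(B,x)-\Psi(B',x)\|\le CL|B-B'|. \tag{A.10}$$

*Separation.* We claim that

$$\|\Psi(B,x)-\Psi^0\|\ge c\,d(B,x),\qquad\text{where }d(B,x)=|B-B^0|+\omega(|x-x^0|). \tag{A.11}$$

Denote the norm by $K$. On $[-1,1]$ we can write $\phi_f(x)=e^{ifx}\chi_f(x)$, with $|\chi_f-1|\le1/10$, $|\chi_f|\le1$ and $|\chi_f'|\le1/10$. For $f\ge1$, the ratio $U_f=\phi_f/\phi_0$ therefore has modulus in $[9/10,10/9]$. The derivative of its argument lies in $[7f/9,11f/9]$. The identity

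$$B^0\phi_0(x^0)\{U_f(x^0)-U_f(x)\}=\{B^0\phi_f(x^0)-B\phi_f(x)\}+U_f(x)\{B\phi_0(x)-B^0\phi_0(x^0)\}$$

shows that $g_f|U_f(x)-U_f(x^0)|\le CK$.

Take the largest $f\in\{1,2,4,\dots,H\}$ with $fh\le2$. Between $x$ and $x^0$, the argument of $U_f$ changes by at least $7fh/9$ and by at most $22/9<\pi$. Thus $g_ffh\le CK$. If $f=H$, then $g_ffh\ge\omega(h)$ by the definition of $\omega$. If $f<H$, then $1<fh\le2$, so $g_ffh\ge\omega(h/2)\ge\omega(h)/2$. In either case $\omega(h)\le CK$. The coordinate $f=0$ now gives

$$\tfrac9{10}|B-B^0|\le K+|B^0|h/10\le CK.$$

This proves (A.11).

*Random projection.* We use a covering argument of the kind used for embeddings of fractal sets [5]. Fix a small $\zeta>0$, and then $\xi>0$ with $4k\xi<(2k-2-q)\zeta$. By (A.9) and Markov's inequality, $\|e\|\le\nu N^\xi$ and $\|\Gamma\|\le N^\xi$ outside an event of probability $O(N^{-\xi/2})$.

Compare the minimizer with $(B^0,x)$, where $x$ is a grid point within $h_0$ of $x^0$. Then round $\breve B$ to a nearest point $B'$ of $\nu(\mathbb Z+i\mathbb Z)$. By (A.10), for large $N$,

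$$\|\Gamma(\Psi(B',\breve x)-\Psi^0)\|\le4\nu N^{2\xi},\qquad|B'-B^0|\le3\eta L. \tag{A.12}$$

Let $\tau\ge\nu$, and consider the lattice pairs $(B',x)$ with $|B'-B^0|\le3\eta L$ and $\tau<d(B',x)\le2\tau$. By (A.6), their number is at most

$$CL^2\Big(\frac{\min(\tau,\eta)}\nu\Big)^2\frac{\omega^{-1}(2\tau)}{h_0}\le CL^2\Big(\frac\tau\nu\Big)^{q+2}.$$

Condition on the data and the input. A standard Gaussian vector in $\mathbb C^k$ has norm at most $s$ with probability at most $s^{2k}$. By (A.11), each of these pairs therefore satisfies the first bound in (A.12) with probability at most $C(\nu N^{2\xi}/\tau)^{2k}$. Summing over $\tau=2^j\nu N^\zeta$, $j\ge0$, gives a total probability of at most

$$CL^2N^{4k\xi-(2k-2-q)\zeta}.$$

Thus $d(B',\breve x)\le\nu N^\zeta$ except with polynomially small probability. By (A.6) and (A.7), this implies

$$|\breve B-B^0|\le2N^{-\lambda/2+\zeta},\qquad|\breve\beta-\beta^0|\le CN^{-b-\gamma/(q+2)+(q+2)\zeta}.$$

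The lemma follows on taking $\zeta$, and then $\theta$, small enough. ∎

### Proof of Theorem 2

(a) We may assume that $b\ge a$. The map $a\mapsto a_R$ is affine and increasing, and it fixes the zero of $\lambda$. Hence there is $a'<a$ with $\lambda(a')>0$ whose sequence satisfies $a_R'=b$. Put $b_m=a_m'+\varepsilon(R-m)$. Choose $\varepsilon>0$ so small that $b_0<a$ and $b_m$ is strictly increasing.

In Case I with $k\ge3$, use only three sums and put $\mu_m=0$. Otherwise put $\mu_1=0$ and $\mu_m=\lambda(a_{m-2}')$ for $m\ge2$. By the definition of $a_m'$, the triple $(b_{m-1},b_m,\mu_m)$ satisfies (3). Also $\mu_{m+1}<\lambda(b_{m-1})$.

At step $m$, use the refining step for this triple, and apply Lemma 1 with $\mu'=\mu_{m+1}$. Start with $\tilde B=0$. The first input bounds hold with probability tending to one, and each step delivers the input bounds for the next. The final error is $O_p(N^{-b-\theta})$ for some $\theta>0$.

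(b) If $a\le2$, use the construction in (a) with $R-1$ steps and $b=2$. If $a>2$, no refinement is needed. In either case the input of the final step satisfies $u^0:=N^2(\beta^0-\tilde\beta)=O_p(N^{-\theta})$ for some $\theta>0$.

The functions $M_j$ and their derivatives converge uniformly on compact sets. We have $M_0(0)\to c_1$, $M_1(0)\to c_3$ and

$$\psi'(0)\to(c_1c_5-c_3^2)/c_1^2.$$

This limit is positive by the Cauchy–Schwarz inequality. Hence, for large $N$, there is a fixed neighbourhood of $0$ on which $\psi'\ge c$ and $|\psi''|\le C$. Write $Q_j=A^0M_j(u^0)+E_j(u^0)$, where, for every $j\ge0$,

$$E_j(u)=\frac1N\sum_tw(s)s^{2j}\epsilon(t)e^{-i\beta^0t^2}e^{ius^2}=\sum_{n\ge0}\frac{(iu)^n}{n!}E_{j+n}(0).$$

The mean of $|E_j(0)|$ is at most $CN^{-1/2}$, uniformly in $j$. Therefore $E_j(u^0)=E_j(0)+o_p(N^{-1/2})$. Expanding $Q_1/Q_0$ and inverting $\psi$ gives

$$\sqrt N(\hat u-u^0)=\frac{\sqrt N}{c_1c_5-c_3^2}\operatorname{Im}\frac{c_1E_1(0)-c_3E_0(0)}{A^0}+o_p(1).$$

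The left side equals $N^{5/2}(\breve\beta-\beta^0)$. Since $\operatorname{Var}\operatorname{Im}(z\epsilon(t))=\sigma^2|z|^2/2$, the Lindeberg–Feller theorem yields (4). ∎

### Proof of Theorem 3

(a) Fix $r\in(1,\rho)$. Then $r-1<1/2+1/(2r)$, so we can choose $\mu\in(0,1/(2r))$ with $r-1<1/2+\mu$.

Read the first $N_0=\lceil\sqrt{\log\log N}\rceil$ observations directly, two per step. The LSEs of $\beta^0$ and $A^0$ from these observations have errors $O_p(N_0^{-5/2})$ and $O_p(N_0^{-1/2})$, respectively [8].

Put $N_{m+1}=\min(N,\lfloor N_m^r\rfloor)$. While $N_m<N$, apply Lemma 1 to the first $N_m$ observations, with $k=2$, $a=1$, $b=r$ and $\mu'=r\mu$. It turns the error bounds $(N_m^{-1},N_m^{-\mu/2})$ into $(N_{m+1}^{-1},N_{m+1}^{-\mu/2})$. The total failure probability is at most $o(1)+\sum_mN_m^{-\theta}=o(1)$.

After $(1+o(1))\log\log N/\log r$ steps in all, the error is $O_p(N^{-1})$. Since $1>8/11$, three more steps give (4) by Theorem 2. It remains to take $r$ close to $\rho$.

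(b) Use the lower bound construction with $n_0=1$. Demeter [3] proved that

$$\Big\|\sum_{t\le N}v(t)e^{i\alpha t^2}\Big\|_{L^4(\mathsf m)}\le C(\log N)^{1/4}\|v\|_2$$

for all $v$. Thus $\Lambda_N\le CL$. Put $x_m=\log\max(1,D_m)$. By Lemmas 3 and 4, with probability tending to one,

$$x_m\le Km+\frac12x_{m-1}+\sum_{j=0}^{m-2}x_j\qquad(1\le m\le R),$$

where $x_0=0$ and $K=C\log L$. Let $\bar x_m$ satisfy the corresponding equalities, so that $x_m\le\bar x_m$. The sequence $u_m=\bar x_m+K$ has $u_0=K$, $u_1=2K$ and $u_m=\frac32u_{m-1}+\frac12u_{m-2}$. Therefore

$$x_R\le2K\rho^R\le CL^{1-\varepsilon}\log L=o(L).$$

Hence $D_R=O_p(N^{b/2})$, and Lemma 2 applies. ∎

## Appendix B. MCEC Model

### Proof of Theorem 4

(a) We first recall a standard bound for Weyl sums. For almost every $\alpha$, and for all $M \geq 0$ and $n\ge1$,

$$\Big|\sum_{t=M+1}^{M+n}e^{i\alpha t^2}\Big|\le C_\alpha\sqrt n\,\log^2(2n). \tag{B.1}$$

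Indeed, if $n\le2^j$, Weyl differencing bounds the square of the left side by

$$2^j+2\sum_{1\le h<2^j}\min(2^j,|\sin h\alpha|^{-1}).$$

The integral of this expression over $\alpha$ is $O(j2^j)$. Markov's inequality at level $j^42^j$ and the Borel–Cantelli lemma give (B.1). For almost all rate vectors, (B.1) holds for every difference $\beta_{l'}^0-\beta_l^0$ with $l'\neq l$.

Run the refining steps of Theorem 2(b), with $k=3$, for all components in parallel. Consider component $l$ and a block $J_f$. When $|\tilde\beta_l-\beta_l^0|\le\delta$, the factor $e^{i(\beta_l^0-\tilde\beta_l)t^2}$ has total variation at most $1/10$ on the block. By partial summation, (B.1) and (A.8), the other components contribute at most $C\nu L^2$ to $z_f$. This is absorbed in the bound $\|e\|\le\nu N^\xi$, so the proof of Lemma 1 applies. After at most $R-1$ steps, $u_l:=N^2(\beta_l^0-\tilde\beta_l)=O_p(N^{-\theta})$ for all $l$ and some $\theta\in(0,1/2)$.

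In the last step, obtain the sums $Q_{l,0}$ and $Q_{l,1}$ at each $\tilde\beta_l$. Put $\tilde A_l=Q_{l,0}/M_0(0)$. Partial summation and (B.1) give $\tilde A_l-A_l^0=O_p(N^{-\theta})$.

Subtract from $Q_{l,j}$ the contribution of the fitted signal $\sum_{l'\ne l}\tilde A_{l'}e^{i\tilde\beta_{l'}t^2}$. This needs no further access to the data. What remains of component $l'$ is

$$\frac1N\sum_te^{i(\beta_{l'}^0-\beta_l^0)t^2}\Big[w(s)s^{2j}e^{iu_ls^2}\big(A_{l'}^0-\tilde A_{l'}e^{-iu_{l'}s^2}\big)\Big].$$

The function in brackets has supremum and total variation $O_p(N^{-\theta})$. By partial summation and (B.1), the displayed term is $O_p(N^{-1/2-\theta}L^2)=o_p(N^{-1/2})$. The analysis of the final step in Theorem 2 now applies to each component.

(b) Suppose that such an algorithm exists. We may assume that $k\ge3$. By Fubini's theorem, we can fix components $2,\dots,p$ so that it succeeds for almost all $(A_1^0,\beta_1^0)$. Give it the exact rates of the fixed components as their initial estimators. Each of its sums is then a weighted sum of OCEC data plus a known constant. We obtain a $(k,R)$-algorithm for the OCEC model that improves $a$ to $5/2$ for almost all parameters. Since $a_{R-1}=2^{R-1}a<2$, this contradicts Theorem 1(b). ∎
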